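# Existence and collapse of equilibria in election interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the election interference game of Dewhurst, Danforth, and Dodds, two countries steer a noisy poll, and each profits from the other's spending at a rate $\lambda_R$ or $\lambda_B$. Solvability of the game's Hamilton–Jacobi–Bellman system was left open. We show that it has a bounded solution for all bounded measurable payoffs if and only if
$$1+4(\lambda_R+\lambda_B)+18\lambda_R\lambda_B-27\lambda_R^2\lambda_B^2\ge0 .$$
The solution is then unique for piecewise Lipschitz payoffs. When the inequality fails, we find the sharp stake at which an all-or-nothing payoff excludes bounded solutions on every horizon. The same dichotomy holds for every two-component system $v_\tau=v_{xx}+Q(v_x)$ on the line with $Q$ homogeneous quadratic. For equal couplings greater than one, we construct smooth bounded payoffs whose equilibrium spending becomes infinite at a finite horizon. The singularity is the collapse of an explicit front carrying a critical stake. Its rate obeys a law of the iterated logarithm, in the sense of a finite and positive limit superior.

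## I. Introduction

A country that interferes in an election may value both the result and the expense it imposes on the defender. Dewhurst, Danforth, and Dodds [1] modeled this conflict as a stochastic differential game between an attacker, Red, and a defender, Blue. Their simulations suggested that all-or-nothing payoffs produce an arms race. Their inference procedure assumes that the equilibrium equations have a unique solution, which they note they have not proved.

These equations form a parabolic system with quadratic growth in the gradient. Bensoussan and Frehse [2] and Xing and Žitković [3] gave sufficient conditions for solving such systems with regular data. Their theory includes players who are indifferent to each other's spending. For that game and its risk-sensitive variants, Wang [4] recently proved existence for all bounded path-dependent payoffs and showed that uniqueness can fail. In the negative direction, Frei and dos Reis [5] found a quadratic system and a path-dependent datum with no solution. Poláčik and Šverák [6] obtained singularities of the complex Burgers equation from zeros of solutions of the heat equation.

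We first give a necessary and sufficient condition for solvability with all bounded data. It applies to every two-component system on the line with a homogeneous quadratic gradient term, and it is the sign of the discriminant of a cubic form. When the discriminant is negative, the size of the stakes has a sharp threshold.

We then show that smooth payoffs do not prevent a breakdown. If the two countries have equal couplings and each values a unit of the other's spending above a unit of its own, equilibrium spending can diverge at a finite horizon. A scale-invariant front contracts because it carries slightly more than a critical stake. The mechanism and its log-log rate resemble the collapse of the critical nonlinear Schrödinger equation [7] and the formation of cusps in curve shortening [8]. We finish by applying the results to the parameters of Ref. [1].

## II. Theory

### A. Election interference model

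The latent poll and the cost of player $i\in\{R,B\}$ are
$$dX_t=(u_R+u_B)\,dt+\sigma\,dW_t,\qquad E\Big[\Phi_i(X_T)+\int_0^T(u_i^2-\lambda_iu_{\neg i}^2)\,dt\Big],$$
where $\lambda_i\ge0$. Let $V=(V_R,V_B)$ be the value functions, and put $v=-V/(2\sigma^2)$ and $\tau=\sigma^2(T-t)/2$. The Hamilton–Jacobi–Bellman system of Ref. [1] becomes
$$v_\tau=v_{xx}+Q(v_x),\qquad v(\cdot,0)=v^0=-\Phi/(2\sigma^2),\tag{1}$$
$$Q(v)=\big(v_R^2+2v_Rv_B+\lambda_Rv_B^2,\ \ v_B^2+2v_Rv_B+\lambda_Bv_R^2\big).\tag{2}$$
The control policies are $u_i=\sigma^2\partial_xv_i$.

A *solution on the horizon $\tau_0$* is a bounded smooth function on $\mathbb R\times(0,\tau_0)$ that satisfies Eq. (1) and tends to $v^0$ almost everywhere as $\tau\downarrow0$. As in Ref. [1], we identify equilibria with solutions. *Piecewise Lipschitz* means Lipschitz on each of finitely many intervals that partition the line.

We use the maximum principle, interior parabolic estimates, and the standard local theory. In particular, a solution with bounded gradient is unique in that class and continues for a time at least $c\|v_x\|_\infty^{-2}$.

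### B. Existence of equilibria

Let $Q:\mathbb R^2\to\mathbb R^2$ be any homogeneous quadratic map. Write
$$v_2Q_1(v)-v_1Q_2(v)=av_1^3+bv_1^2v_2+cv_1v_2^2+dv_2^3,$$
and let $\Delta=b^2c^2-4ac^3-4b^3d+18abcd-27a^2d^2$. When $\Delta<0$, Lemma 1 below supplies a nonzero linear functional $\theta$ on $\mathbb R^2$.

**Theorem 1.** *Let $v^0$ be bounded and measurable.*

*(a) Suppose that $\Delta\ge0$, or that $\Delta<0$ and $\operatorname{osc}\theta(v^0)<\pi$. Then Eq. (1) has a solution for all $\tau>0$, with $|v|+\sqrt\tau\,|v_x|\le C$. If $v^0$ is piecewise Lipschitz, the solution is unique on every horizon.*

*(b) Suppose that $\Delta<0$ and that $v^0$ has one-sided limits $v_\pm$ at $x_0$ with $|\theta(v_+-v_-)|\ge\pi$. Then there is no solution, even on a rectangle $|x-x_0|<\rho$, $0<\tau<\rho$.*

For the game, $(a,b,c,d)=(-\lambda_B,-1,1,\lambda_R)$, so
$$\Delta=1+4(\lambda_R+\lambda_B)+18\lambda_R\lambda_B-27\lambda_R^2\lambda_B^2.\tag{3}$$
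If $\Delta<0$, the polynomial $\lambda_B\xi^3+\xi^2-\xi-\lambda_R$ has a real root $\xi_0$ and a nonreal root $\xi_1$. Define
$$D=\Phi_R-\xi_0\Phi_B,\qquad J_*=\frac{2\pi\sigma^2}{\lambda_B|\operatorname{Im}\xi_1|}.\tag{4}$$
We call $\operatorname{osc}D$ the *stake*. An equilibrium exists if the stake is below $J_*$, and none exists if the payoffs have a jump across which $D$ changes by $J_*$ or more.

For equal couplings $\lambda$, we have $\Delta=(1-\lambda)(1+3\lambda)^3$. When $\lambda>1$, this gives $\xi_0=1$ and $J_*=4\pi\sigma^2/\sqrt{(\lambda-1)(3\lambda+1)}$.

#### 1. A projective Cole–Hopf transformation

Affine surfaces with constant Christoffel symbols are known to be projectively flat [9]. We realize this fact using the Delone–Faddeev algebra of a binary cubic form.

**Lemma 1.** *There are a local diffeomorphism $z:\mathbb R^2\to\mathbb R^2$ and a linear functional $g$ such that every solution of Eq. (1) satisfies*
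$$z_\tau=z_{xx}+g_xz_x,\qquad z=z(v),\quad g=g(v).\tag{5}$$
*If $\Delta\ge0$, then $z$ is a diffeomorphism onto a convex open set. If $\Delta<0$, then $z=e^{\varrho+i\theta}$, where $(\varrho,\theta)$ are linear coordinates on $\mathbb R^2$.*

*Proof.* Let $\mathbb A$ be the commutative real algebra with basis $1,\omega_1,\omega_2$ and products
$$\omega_1\omega_2=-ad,\qquad\omega_1^2=-ac+b\omega_1-a\omega_2,\qquad\omega_2^2=-bd+d\omega_1-c\omega_2.$$
It is associative, and its trace form has determinant $\Delta$ [10, Sec. 4]. For some linear functional $l$,
$$Q(v)=2l(v)v+(bv_1^2+dv_2^2,\,-av_1^2-cv_2^2).$$
Thus $\iota(v)=l(v)+v_1\omega_1+v_2\omega_2$ satisfies $\iota(Q(v))-\iota(v)^2\in\mathbb R$. It follows that $w=\exp\iota(v)$ solves a heat equation with a real scalar potential.

The algebra is a product of local algebras and has odd dimension, so it has a real character $\chi_0$. The function $\chi_0(w)$ solves the same equation as $w$. Hence $z=w/\chi_0(w)$, which lies in the plane $\chi_0=1$, solves Eq. (5) with $g=2\chi_0\circ\iota$.

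If all characters are real, the trace form is semidefinite and $\Delta\ge0$. In each local factor the exponential is $t+N\mapsto e^t(1+N+N^2/2)$, with $N$ nilpotent. It therefore maps $\mathbb A$ diffeomorphically onto the convex cone on which all characters are positive. The image of $z$ is a plane section of this cone.

If there is a nonreal character $\chi_1$, then $\mathbb A\cong\mathbb R\times\mathbb C$ and $\Delta<0$. We take $\varrho+i\theta=(\chi_1-\chi_0)\circ\iota$. ∎

In the game with $\Delta<0$, the characters send $(\omega_1,\omega_2)$ to $(\lambda_B\xi,\lambda_R/\xi)$, where $\xi$ runs over the three roots above. Since $\xi_0|\xi_1|^2=\lambda_R/\lambda_B$, we get $\theta(v)=\lambda_B\operatorname{Im}\xi_1\,(v_R-\xi_0v_B)$. This explains Eq. (4).

#### 2. Estimates for bounded solutions

**Lemma 2.** *Let $v$ be a solution with $|v|\le M$. There are $m$ and $C$, depending only on $M$ and $Q$, such that for every affine function $\ell$,*
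$$\ell(z(\cdot,\tau))_+^m\le C\,e^{\tau\partial_x^2}\big[\ell(z^0)_+^m\big],\qquad z^0=z(v^0),\tag{6}$$
*and $\sqrt\tau\,|v_x|\le C$. For a solution on a rectangle, Eq. (6) holds away from the sides up to an error $O(e^{-c/\tau})$, with the bracket extended by zero.*

*Proof.* The Lyapunov function $e^{A|z|^2}$ is of the kind used in Refs. [3, 4]. We modify it to $U=\ell(z)_+^me^{A|z|^2}$. Where $\ell(z)>0$, put $Y=U_x/U$. Then
$$\frac{U_\tau-U_{xx}}U=\frac{(Y-2Az\cdot z_x)^2}m-2A|z_x|^2+g_xY-Y^2.$$
We have $|g_x|\le C|z_x|$. Taking $A$ large and then $m$ large gives $U_\tau-U_{xx}\le-|z_x|^2U$. Comparison with the heat equation proves both forms of Eq. (6).

Suppose the gradient bound fails along a sequence of solutions and points $(x_k,\tau_k)$. On $|x-x_k|\le\sqrt{\tau_k}$, $\tau_k/2\le\tau\le\tau_k$, maximize $|v_x|$ times the parabolic distance to the parabolic boundary. Rescaling at the maximizers and passing to a limit gives a bounded solution on $\mathbb R\times(-\infty,0]$ with $|v_x(0,0)|=1$.

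Let $G_\rho$ be the heat kernel. The inequality for $U$ with $\ell\equiv1$ gives
$$\int_0^\infty\!\!\int G_\rho(x)\,|z_x(x,-\rho)|^2\,dx\,d\rho<\infty.$$
By the Gaussian Poincaré inequality, $\int G_\rho|z(\cdot,-\rho)-z_*|^2\to0$ along some sequence $\rho\to\infty$, for some constant $z_*$. Apply Eq. (6) from these times, noting that $\|G_{\rho+\tau}(\cdot-x)-G_\rho\|_1\to0$. We obtain $\ell(z)\le0$ whenever $\ell(z_*)=0$. So $z\equiv z_*$, a contradiction. ∎

#### 3. Proof of Theorem 1

*Existence.* Under the hypothesis of (a), $z^0$ takes values in a compact convex set $\mathcal K$ near which $z$ has a smooth inverse branch sending $z^0$ to $v^0$. When $\Delta<0$, this holds because $z^0$ lies in a sector of opening less than $\pi$.

Mollify $z^0$. The resulting smooth solutions stay in $\mathcal K$ by Eq. (5), and on the same branch by continuity. By Lemma 2 they are global, and a subsequence converges for $\tau>0$. Equation (6) passes to the limit. With $\ell$ equal to plus or minus a component of $z-z^0(x)$, it shows that the datum is attained at each Lebesgue point $x$.

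*Uniqueness.* By Eq. (6) and continuity, every solution stays in $\mathcal K$ and on the chosen branch. Take a smooth orthonormal frame $e(x),\nu(x)$, constant for large $|x|$, such that each jump of $z^0$ is parallel to $e$. Then $w_1=\nu\cdot z$ has Lipschitz initial values, and Eq. (6) gives $|w_1(x,\tau)-w_1(x,0)|\le C\sqrt\tau$. Since $|g_x|\le C/\sqrt\tau$, interior estimates give $|\partial_xw_1|\le C$.

Extend $g\circ z^{-1}$ from a neighborhood of $\mathcal K$ to a smooth compactly supported function $\tilde g$, and put
$$w_2=\int_0^{e\cdot z}\exp\tilde g(\rho e+w_1\nu)\,d\rho.$$
This change of variables removes the term quadratic in $e\cdot z_x$:
$$(\partial_\tau-\partial_x^2)w_1=g_x\,\partial_xw_1+B_1,\qquad(\partial_\tau-\partial_x^2)w_2=B_0\,\partial_xw_1+B_2.$$
Here $g_x$ and the $B_i$ are affine in $w_x$, with coefficients smooth in $(x,w)$.

Let $d=(d_1,d_2)$ be the difference of two solutions in these coordinates. Let $N(\tau)<\infty$ be the supremum of $|d|+\sqrt{\tau'}\,|d_x|$ over times $\tau'\le\tau$. Then
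$$(\partial_\tau-\partial_x^2-g_x\partial_x)d_1=O(N/\sqrt\tau),$$
and $d_1\to0$ uniformly as $\tau\downarrow0$. The maximum principle and interior estimates give $|d_1|+\sqrt\tau\,|\partial_xd_1|\le C\sqrt\tau N$.

It follows that $(\partial_\tau-\partial_x^2)d_2=O(N/\sqrt\tau)$, and Duhamel's formula gives the same bound for $d_2$. Hence $N\le C\sqrt\tau N$, so $N=0$ for small $\tau$. At later times the gradients are bounded, and uniqueness is standard.

For Lipschitz data, the bound on $\partial_xw_1$ applies to both components of $z$ and does not use $\mathcal K$. Every solution with Lipschitz data therefore has bounded gradient and is unique, whatever the stake.

*Nonexistence.* Let $\Sigma$ be the segment joining $z(v_-)$ to $z(v_+)$. Applying the local form of Eq. (6) to each $\ell$ that is nonpositive on $\Sigma$ shows that $\operatorname{dist}(z,\Sigma)\to0$ as $(x,\tau)\to(x_0,0)$. Since $v$ is bounded, $|z|\ge c>0$.

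For small $\tau$, short arcs $x\mapsto v(x,\tau)$ join points arbitrarily close to $v_-$ and $v_+$. Their images stay arbitrarily close to $\Sigma$ and avoid the disk $|z|<c$. This is impossible if $0\in\Sigma$. Otherwise a neighborhood of $\Sigma$ lies in a sector of opening less than $\pi$, and so $|\theta(v_+-v_-)|<\pi$. ∎

### C. Arms races from smooth payoffs

Let $\lambda_R=\lambda_B=\lambda>1$, and define the critical stake
$$J_c=\frac{2\pi\sigma^2\sqrt{3\lambda+1}}{(\lambda-1)^{3/2}}.$$

**Theorem 2.** *For each $J>J_c$ sufficiently close to $J_c$, there are payoffs $\Phi_B(x)=\Phi_R(-x)$, bounded with all their derivatives, such that $\Phi_R-\Phi_B$ is increasing with oscillation $J$ and the solution blows up at some $\tau_*<\infty$. As $\tau\uparrow\tau_*$, at the dead heat $x=0$,*
$$u_B=-u_R\to+\infty,\qquad V_R=V_B\to-\infty.$$
*Moreover,*
$$0<\limsup_{\tau\uparrow\tau_*}\ \sqrt{\frac{\tau_*-\tau}{\log\log\frac1{\tau_*-\tau}}}\ \sup_x|u_i(x,\tau)|<\infty.\tag{7}$$
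*There is no solution on any horizon $\tau_0\ge\tau_*$.*

Together, the theorems show that a game with equal couplings has an equilibrium for all smooth bounded payoffs and all horizons exactly when $\lambda\le1$.

#### 1. The critical front

Set
$$\alpha=\frac{\lambda+3}{2(\lambda-1)}>\frac12,\qquad r=\frac{(\lambda-1)(V_R+V_B)}{2\sigma^2},\qquad\varphi=\frac{\pi(V_R-V_B)}{J_c}.$$
Equation (1) becomes
$$r_\tau=r_{xx}-\alpha r_x^2-(1+\alpha)\varphi_x^2,\qquad\varphi_\tau=\varphi_{xx}+r_x\varphi_x.\tag{8}$$
(The complex Burgers equation of Ref. [6] corresponds to $\alpha=-1/2$.) Define
$$r_0=\log\cosh y,\quad\varphi_0=\arctan\sinh y,\quad p_0=r_0'=\tanh y,\quad n_0=\varphi_0'=\operatorname{sech}y.$$
For every $L>0$, the pair $r=r_0(x/L)-\alpha\tau/L^2$, $\varphi=\varphi_0(x/L)$ solves Eq. (8). This front has stake $J_c$ at every width.

The linearization at the front acts on $U=(h,f)$, with $h$ even and $f$ odd, by
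$$\mathcal AU=\big(h''-2\alpha p_0h'-2(1+\alpha)n_0f',\ \ f''+p_0f'+n_0h'\big).$$
The modes $e_1=(1,0)$ and $e_2=(yp_0,yn_0)$ satisfy $\mathcal Ae_1=0$ and $\mathcal Ae_2=-2\alpha e_1$. We use the norms
$$\|U\|_0=\sup_y\big(e^{-|y|/4}|h|+e^{|y|/200}|f|\big),\qquad\|U\|_1=\|U\|_0+\|U'\|_0.$$
Let $\mathcal X$ be the space of continuous such pairs whose weighted components vanish at infinity.

**Lemma 3.** *The operator $\mathcal A$ generates an analytic semigroup on $\mathcal X$. There are $\kappa>0$ and a spectral projection $\Pi$ with kernel $\operatorname{span}(e_1,e_2)$ such that*
$$\|e^{s\mathcal A}\Pi U\|_1\le Ce^{-\kappa s}\min\big(\|U\|_1,\ s^{-1/2}\|U\|_0\big).$$

We prove this in Appendix A. We also need an adjoint identity. Put
$$K=n_0^{2\alpha}\int_0^yn_0^{1-2\alpha},\qquad k=-K'=2\alpha p_0K-n_0,\qquad j=p_0+2\alpha n_0K.$$
On $y\ge0$ we have $j\ge0$, and $K$, $k$, $j-1$ are all $O(e^{-y})$. Differentiation gives
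$$k'+2\alpha p_0k=n_0j,\qquad p_0j-j'=1+2(1+\alpha)n_0k.$$
For a smooth $\zeta$, provided the terms at infinity vanish, integration by parts yields
$$\int_0^\infty\!\big[k(\mathcal AU)_1+\zeta j(\mathcal AU)_2\big]=\int_0^\infty\!\big[(\zeta-\zeta'j)f'+(\zeta-1)n_0\big(jh'+2(1+\alpha)kf'\big)\big].\tag{9}$$
Finally,
$$\int_0^\infty k=0,\qquad c_0:=\int_0^\infty y(kp_0+jn_0)=2\alpha\int_0^\infty yK>0.\tag{10}$$

#### 2. Width and excess stake

Let $\chi$ be a smooth even cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. For small $\delta>0$, take
$$\varphi(x,0)=(1+2\delta/\pi)\varphi_0(x),\qquad r(x,0)=\int_0^xp_0(x')\chi(\delta x')\,dx'.$$
Let $[0,\tau_*)$ be the maximal interval of smooth existence. On it, $r$ is even, $\varphi$ is odd, $\varphi_x>0$, and $\varphi(+\infty,\tau)=\pi/2+\delta$.

We modulate the front, as is customary for critical collapse [7]. Fix a smooth probability density $Z$ supported in $(0,1)$. There are unique smooth functions $L(\tau)>0$ and $a(\tau)$ such that
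$$r(Ly,\tau)=a+r_0(y)+h,\qquad\varphi(Ly,\tau)=\varphi_0(y)+f,\qquad\int hZ=\int fZ=0.$$
Put $s=\int_0^\tau L^{-2}$, $\beta=-L_s/L$, and $\mu=-a_s-\alpha$. We now use the variables $(y,s)$ with $y\ge0$, and write
$$p=p_0+h',\qquad n=n_0+f'>0,\qquad q=p-\beta y.$$
Then $\varphi_s=\varphi_{yy}+q\varphi_y$, and $U=(h,f)$ satisfies
$$U_s=\mathcal AU+\mu e_1-\beta e_2+\mathcal N,\tag{11}$$
$$\mathcal N=\big(-(\alpha h'+\beta y)h'-(1+\alpha)f'^2,\ \ (h'-\beta y)f'\big).$$

Part of the stake can leave the front and later return. We therefore measure the excess within a radius that depends on the excess itself. Define $\eta(s)$ by
$$m(s,R):=\int_0^\infty\zeta n\,dy=\frac\pi2+\eta,\qquad\zeta=\frac1{1+e^{(y-R)/2}},\qquad R=10\log\frac1\eta.\tag{12}$$
Since $m$ increases with $R$ to $\pi/2+\delta$, this determines a unique smooth $\eta\in(0,\delta)$.

Let $E(s)$ be the norm $\|U\|_1$ with suprema restricted to $0\le y\le R$. We will show that the bounds
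$$E\le\eta^{0.9},\qquad\eta_s\ge-\eta^3,\qquad L(s)\le2L(s')\ \text{ for }s'\le s\tag{13}$$
hold until $\tau_*$. We assume them on $[0,s_1]$ and improve each one strictly.

Initially $L=1+O(\delta)$, $\eta\ge\delta/2$, and $E\le C\delta^{0.95}$. At $s_1=0$, the argument below proves the second bound without assuming it, so the continuity argument can start.

Constants $C,c$ depend only on $\alpha$ and $Z$. We choose $S$ large, $\varepsilon$ small, $R_0$ large, and $\delta$ small, in that order. Testing Eq. (11) against $Z$ gives
$$|\beta|+|\mu|\le C\eta^{0.9}.\tag{14}$$
Write $\eta_1=\eta(s_1)$ and $R_1=R(s_1)$. Since $(\eta^{-2})_s\le2$,
$$\eta(s)\le2\eta_1\quad\text{and}\quad R(s)\ge R_1-1\qquad\text{if }0\le s_1-s\le7/\eta_1.\tag{15}$$

#### 3. Away from the dead heat

**Lemma 4.** *At time $s_1$, $|p|+n\le4$ everywhere. Suppose also that $R_1\le Y\le1/(16\eta_1)$ and that $|L/L(s_1)-1|\le\varepsilon$ on the window $[s_1-100Y,s_1]\cap[0,s_1]$. Then, at time $s_1$,*
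$$|p-1|+n\le2\sqrt\varepsilon\qquad\text{for }R_0\le y\le Y.$$

*Proof.* We use an invariant region in the spirit of Ref. [11], but allow it to move with $\varphi$. Rescale Eq. (8) so that $L(s_1)=1$, and let $\tau_1$ correspond to $s_1$. In this proof $p=r_x$ and $n=\varphi_x$.

Work in the region $x\ge R_0L(\tau)$, $\tau\le\tau_1$. There $\psi=\pi/2+\delta-\varphi$ lies between $0$ and $\psi_0=3e^{-R_0}$. Put $b=1+2\alpha$ and
$$F=(p-1)^2+n^2+2\psi p+A\psi^2,\qquad\mathcal H=\partial_\tau-\partial_x^2+2\alpha p\,\partial_x.$$
We have $\mathcal Hp=-2(1+\alpha)nn_x$, $\mathcal Hn=bpn_x+np_x$, and $\mathcal H\psi=-bpn$. Hence
$$\mathcal HF=-2p_x^2-2n_x^2+\big[2bp-4(1+\alpha)(p-1+\psi)\big]nn_x+(2n+4)np_x-2An^2-2bnp(p+A\psi).$$
Where $F\le2$, we have $|p|+n\le4$. A large choice of $A=A(\alpha)$ therefore gives, at such points,
$$\mathcal HF\le-n^2-2bnp(p+A\psi).\tag{16}$$
The right side is positive only if $-A\psi<p<0$ and $n\le C\psi^2$. In that case $|F-1|\le C\psi_0$ and $\mathcal HF\le C\psi_0^4$.

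On the initial and lateral boundaries, Eq. (13) places $(p,n)$ close to $[0,2]\times\{0\}$, so $F<5/4$. As long as $F\le2$, the function $(F-5/4)_+$ is a bounded subsolution. Thus $F\le5/4$ throughout. Together with the bound on $E$, this proves the first assertion.

On the window, compare $F$ with
$$B(\xi)=\varepsilon+\frac{3/2}{1+e^{-3\alpha\xi/4}},\qquad\xi=x-2Y+\frac\alpha8(\tau_1-\tau).$$
On the lateral boundary $F<\varepsilon$. At the start of a full window, $\xi\ge3Y$, so $B>5/4$. If the window instead reaches $s=0$, Eq. (15) gives $Y\le1/(4\delta)$. The initial data then satisfy $F<\varepsilon$ for $x\le3Y$, while $B>5/4$ for $x\ge3Y$.

At a first contact $F=B$, we have $2p\ge1-B-C\psi_0$. Since $B''/B'=3\alpha/4-\alpha(B-\varepsilon)$,
$$\mathcal HB\ge\alpha B'\big(\tfrac18-\varepsilon-C\psi_0\big)\ge\frac{\alpha B'}{10}.$$
This is positive, and it is bounded below when $B$ is near one. So $\mathcal HB>\mathcal HF$ by Eq. (16), which excludes the contact. Hence $F\le B\le2\varepsilon$ at time $\tau_1$ for $x\le Y$. ∎

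By Eqs. (14) and (15), the lemma applies with $Y=3R_1$. The same holds at all earlier times. Therefore $|q|\le C(1+y)$ everywhere, and
$$|h'|+|f'|+|\beta y|\le C\sqrt\varepsilon\ \text{ on }[0,3R],\qquad q\ge\tfrac34\ \text{ on }[R_0,3R].\tag{17}$$

#### 4. Retention of the excess

Since $n_s=(n_y+qn)_y$,
$$\partial_sm=\zeta'(0)n(0)+\int_0^\infty|\zeta'|\big(q+\tfrac12-\zeta\big)n\,dy.\tag{18}$$
The integrand is nonnegative on $[R_0,3R]$. Elsewhere we use $|\zeta'|\le e^{-|y-R|/2}$ and $e^{-R/2}=\eta^5$. This gives $\partial_sm\ge-\eta^4$. Differentiating Eq. (12),
$$(1+10\,\partial_Rm/\eta)\,\eta_s=\partial_sm.$$
Thus $\eta_s\ge-\eta^4$, which improves the second bound in Eq. (13).

Next, $m=\int_0^\infty|\zeta'|\varphi\le\varphi(2R)+2\zeta(2R)$, so
$$\varphi\ge\pi/2+\eta/2\qquad\text{for }y\ge2R.\tag{19}$$
We claim that $\varphi>\pi/2-2e^{(R_0-y)/2}$ for all $y\ge0$. This holds initially, for $y\le R_0$, and for $y\ge2R$. In between, the right side is a strict subsolution because $q>1/2$, so there is no first contact.

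In particular, $\varphi(R/4)\ge\pi/2-\eta$. On the other hand, Eq. (12) gives $\varphi(R/4)+\int_{R/4}^\infty\zeta n\le\pi/2+2\eta$. Consequently
$$\int_{R/4}^\infty\zeta n\le3\eta,\qquad|f|\le C\eta\ \text{ on }[R/4,R+10].\tag{20}$$
Equation (18) now gives $|\eta_s|\le C\eta$, and so $|R_s|\le C$. Apply interior estimates to $\varphi-\pi/2$ over one unit of time, using Eq. (15), and using the initial data when $s\le1$. We obtain
$$|f'|\le C\eta\quad\text{on }[R/2,R+5].\tag{21}$$

#### 5. Near the dead heat

Work on $[s_1-S,s_1]\cap[0,s_1]$. Let $\hat U$ be $U$ multiplied by a fixed smooth even cutoff that equals one for $|y|\le R_1$ and vanishes for $|y|\ge R_1+1$.

For $|y-R_1|\le1$, Eqs. (15), (20), and (21) give $|f|+|f'|\le C\eta_1$, and Lemma 4 gives $|h|+|h'|\le CR_1$. After weighting, these quantities are at most $C\eta_1^{0.95}$. Hence $\|\hat U\|_1\le C\eta_1^{0.9}$, and
$$\hat U_s=\mathcal A\hat U+\mu e_1-\beta e_2+G,\qquad\|G\|_0\le C\sqrt\varepsilon\,\eta_1^{0.9}+C\eta_1^{0.95}.$$
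The first term bounds $\mathcal N$, by Eq. (17). The second bounds the cutoff commutators and the discarded tails of $\mu e_1-\beta e_2$.

The map $U\mapsto(\int hZ,\int fZ)$ vanishes on $\hat U$ and is injective on $\operatorname{span}(e_1,e_2)$. So $\|\hat U\|_1\le C\|\Pi\hat U\|_1$. Duhamel's formula and Lemma 3 give
$$E(s_1)\le C(e^{-\kappa S}+\sqrt\varepsilon)\,\eta_1^{0.9}+C\eta_1^{0.95}\le\tfrac12\eta_1^{0.9}.$$
When $s_1<S$, we have used $\|\hat U(0)\|_1\le C\delta^{0.95}$ and $\delta\le4\eta_1$. This improves the first bound in Eq. (13).

#### 6. Contraction

Define $I(s,R)=\int_0^\infty(kh+\zeta jf)\,dy$. By Eq. (20),
$$\int_R^\infty\zeta|f|\le C|f(R)|+C\int_R^\infty\zeta|f'|\le C\eta.$$
With the bound on $E$ and Lemma 4, this gives $|I|\le C\eta^{0.9}$. We differentiate $I(s,R(s))$ using Eq. (11). There are four contributions.

- *The linear term.* We have $\int\zeta f'=\eta+O(\eta^4)$, and $-\eta^4\le\int|\zeta'|jf'\le C\eta$ by $n>0$ and Eq. (20). The remaining terms of Eq. (9) are $O(\eta^4)$. The total lies between $\eta-O(\eta^4)$ and $C\eta$.
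- *The modulation terms.* By Eq. (10), they give $-c_0\beta+O(\eta^4)$.
- *The nonlinear terms.* We have $\int k\mathcal N_1=O(\eta^{1.8})$. On $[0,R/4]$, $|h'|\le\eta^{0.275}$ and $|f'|\le\eta^{0.9}$, so this part of $\int\zeta j\mathcal N_2$ is $O(\eta^{1.1})$. The part over $[R/4,3R]$ is $O(\sqrt\varepsilon\,\eta)$ by Eqs. (17) and (20). The rest is $O(\eta^4)$.
- *The moving radius.* Since $\partial_RI=\int|\zeta'|jf=\eta+O(\eta^4)$, this gives $-10\eta_s+O(\eta^4)$.

Set $\bar L=L\exp[-(I+10\eta)/c_0]$ and $\bar\beta=-\bar L_s/\bar L$. Adding the contributions, we find
$$c\eta\le\bar\beta\le C\eta,\qquad L/\bar L=1+O(\delta^{0.9}).\tag{22}$$
So $\bar L$ decreases, which improves the last bound in Eq. (13). All the estimates therefore hold until $\tau_*$.

The bound $\eta_s\ge-\eta^3$ gives, for $s'\ge s$,
$$\int_s^{s'}\eta\ \ge\ \rho:=\sqrt{\eta(s)^{-2}+2(s'-s)}-\eta(s)^{-1}.$$
Hence $L(s')\le CL(s)e^{-c\rho}$. Since $ds'=(\rho+\eta(s)^{-1})\,d\rho$, integrating $L(s')^2$ gives
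$$\tau_*-\tau\le CL^2/\eta.\tag{23}$$
In particular, $\tau_*<\infty$.

By Lemma 4 and the bound on $E$, both $\|v_x\|_\infty$ and $u_B(0,\tau)=-u_R(0,\tau)$ are comparable to $1/L$. The local theory forces $L\to0$, and then $s\to\infty$ by Eq. (14). Since $a_s\le-\alpha/2$, we get $r(0,\tau)\to-\infty$. Uniqueness for Lipschitz data excludes a solution on any horizon $\tau_0\ge\tau_*$. It remains to prove Eq. (7).

#### 7. The iterated logarithm

*Upper bound.* By Eqs. (15) and (22), Lemma 4 applies with $Y=c_1/\eta$ for a small $c_1=c_1(\varepsilon)$. In the variable $\bar y=x/\bar L$, the equation for $\varphi$ has drift $\bar q=(\bar L/L)p-\bar\beta\bar y$. This satisfies $|\bar q|\le C(1+\bar y)$ everywhere and $\bar q\ge3/4$ on $[2R_0,\,c_1/(2\eta)]$.

Let $\gamma(s)=c_1/(20\log(s+s_0))$, where $s_0$ is large and $\gamma(0)<\delta/4$. We claim that
$$\varphi>\pi/2+\gamma(s)-2e^{R_0-\bar y/2}.\tag{24}$$
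This holds initially, for $\bar y\le2R_0$, and near $\bar y=\infty$. At a first contact,
$$0>\gamma_s\ge(\bar q-\tfrac12)\,e^{R_0-\bar y/2},$$
so $\bar y>c_1/(2\eta)>3R$. Equation (19) then gives $\eta<2\gamma$, and hence $\bar y>5\log(s+s_0)$. The contact inequality now implies $|\gamma_s|\le Ce^{R_0}(s+s_0)^{-2}$, which is false for large $s_0$.

Integrating Eq. (24) against $|\zeta'|$ gives $\eta\ge\gamma-O(\eta^4)$, so $\eta\ge\gamma/2$. We also know that $\log(1/L)\ge c\sqrt s$ for large $s$. Equation (23) becomes
$$\tau_*-\tau\le C_\varepsilon L^2\log\log(1/L).$$
For small $L$ this implies $\tau_*-\tau\le L$, and the upper bound in Eq. (7) follows.

*Lower bound.* Suppose that the limit superior is zero. Then, as $\rho\downarrow0$,
$$\Psi(\rho):=\int_{\tau_*-\rho}^{\tau_*}\|r_x\|_\infty\,d\tau=o\Big(\sqrt{\rho\log\log(1/\rho)}\Big).$$
Let $dX_\rho=r_x(X_\rho,\tau-\rho)\,d\rho+\sqrt2\,dW_\rho$, with $X_0=L(\tau)$. In the original variables, $\varphi(X_\rho,\tau-\rho)$ is a martingale. It is bounded by two and vanishes when $X_\rho=0$. Stopping at that time gives, for small fixed $\rho_0$,
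$$\varphi(L(\tau),\tau)\le2\,P\Big[L(\tau)+\Psi(\rho+\tau_*-\tau)+\sqrt2\,W_\rho\ge0\ \text{ for all }\rho\le\rho_0\Big].$$
As $\tau\uparrow\tau_*$, the limit superior of this probability is at most
$$P\big[\Psi(\rho)+\sqrt2\,W_\rho\ge0\ \text{ for all }\rho\le\rho_0\big].$$
This is zero by Khinchin's law, $\liminf_{\rho\downarrow0}W_\rho/\sqrt{2\rho\log\log(1/\rho)}=-1$ almost surely. But $\varphi(L(\tau),\tau)\ge\int\varphi_0Z>0$ by the definition of $L$. This contradiction proves Theorem 2. ∎

## III. Application

Reference [1] reports two pairs of couplings fitted to the 2016 U.S. election, $(0.1432,\,1.7847)$ and $(0.849,\,0.727)$. Equation (3) gives $\Delta\approx11.5$ and $\Delta\approx8.1$. At both estimates, the assumed existence and uniqueness hold for all bounded piecewise Lipschitz payoffs.

The arms-race experiment in Fig. 6B of Ref. [1] lies on the other side of the boundary. It has $\lambda_R=\lambda_B=3$, and $D$ jumps by $2$ at the origin. Here $J_*=2\pi\sigma^2/\sqrt5$, so no bounded solution exists if $\sigma^2\le\sqrt5/\pi\approx0.71$. Since Theorem 1(b) is local, boundary conditions do not affect this conclusion.

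The volatility for that figure is not stated. At the value $\sigma=0.6$ reported for Fig. 2 of the same paper, $J_*\approx1.01$, and the experiment would have no bounded continuum solution to approximate. At these parameters $J_c\approx2.53$, so Theorem 2 gives collapse for smooth payoffs of comparable size.

## IV. Discussion and conclusion

When $\Delta\ge0$, bounded payoffs always admit an equilibrium whose policies grow no faster than $(T-t)^{-1/2}$. When $\Delta<0$, a large enough all-or-nothing stake leaves no equilibrium on any horizon. For equal couplings above one, even smooth payoffs can make spending at the start of the campaign diverge as its length approaches a finite value.

Several questions remain open. Our nonexistence statements concern bounded solutions of the Hamilton–Jacobi–Bellman system, and not other notions of equilibrium. Theorem 2 requires equal couplings, and its payoffs are not individually monotone, since both players have a preference for a close race. We have not decided whether smooth payoffs can collapse at stakes between $J_*$ and $J_c=(1+\alpha)J_*$. We conjecture that Lipschitz payoffs with stake below $J_c$ cannot, and that the limit superior in Eq. (7) is a limit.

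## Appendix A: Stability of the critical front

We prove Lemma 3. Conjugation by $(\operatorname{sech}^{1/4}y,\ \cosh^{1/200}y)$ turns $\mathcal A$ into $\partial_y^2$ plus lower-order terms with bounded coefficients. It therefore generates an analytic semigroup with the usual short-time gradient estimates.

The coefficients converge at $\pm\infty$, and the coupling terms decay. The spectra of the limiting operators are the curves
$$\{\nu^2-2\alpha\nu:\operatorname{Re}\nu=\tfrac14\},\qquad\{\nu^2+\nu:\operatorname{Re}\nu=-\tfrac1{200}\}.$$
Both have real part at most $-1/250$. To the right of these curves, the spectrum consists of isolated eigenvalues of finite multiplicity [12, Ch. 5, Theorem A.2]. It suffices to exclude eigenvalues $\Lambda\ne0$ with $\operatorname{Re}\Lambda\ge0$ and to identify the generalized kernel.

### 1. Nonzero eigenvalues

Suppose $\mathcal AU=\Lambda U$ for such a $\Lambda$, and put $w=f\cosh y$. The system for $(h,w)$ is
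$$\Lambda h=h''-2\alpha p_0h'-2(1+\alpha)n_0^2(w'-p_0w),\qquad\Lambda w=w''-(p_0w)'+h'.$$
Its limiting exponents at $+\infty$ are $\alpha\pm\sqrt{\alpha^2+\Lambda}$ and $\frac12\pm\sqrt{\frac14+\Lambda}$. Two have positive real part and two have negative real part. We write them as $a_1,a_2$ and $-b_1,-b_2$.

There is thus a two-dimensional space of solutions for which $(h,w)$ decays exponentially at $+\infty$. These satisfy the growth condition of $\mathcal X$. The conjugated system for $(h,f)$ is also hyperbolic at $+\infty$ with exactly two stable exponents, so no other solutions satisfy that condition. By parity, $h$, $w$, and their derivatives decay exponentially at both ends.

Put $g=h-p_0w$. Then
$$\Lambda w=w''+g',\qquad\Lambda g=g''-2\alpha w'-(1+2\alpha)p_0g'.$$
Since $w$ is odd, $\psi=\int_{-\infty}^yw$ decays exponentially, and $g=(\Lambda-\partial_y^2)\psi$. Substituting and multiplying by $2\cosh y$ gives
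$$e^yP_+(\partial_y)\psi+e^{-y}P_-(\partial_y)\psi=0,$$
where
$$P_\pm(\nu)=(\Lambda-\nu^2\pm\nu)(\Lambda-\nu^2\pm2\alpha\nu)=\prod_{i=1}^2(a_i\mp\nu)(b_i\pm\nu).$$
The function $\omega=e^yP_+(\partial_y)\psi=-e^{-y}P_-(\partial_y)\psi$ is $O(e^{-(1+c)|y|})$. Its transform $\hat\omega(\nu)=\int e^{-\nu y}\omega\,dy$ is therefore bounded and holomorphic near the strip $|\operatorname{Re}\nu|\le1$. Near the imaginary axis,
$$P_-(\nu)\,\hat\omega(\nu+1)=-P_+(\nu)\,\hat\omega(\nu-1).$$

For $\operatorname{Re}c>0$, let
$$\Gamma_c(\nu)=\Gamma\Big(\frac{c+1+\nu}2\Big)\,\Gamma\Big(\frac{c+1-\nu}2\Big).$$
This has no zeros or poles near the strip, and $\Gamma_c(\nu+1)/\Gamma_c(\nu-1)=(c+\nu)/(c-\nu)$. Hence
$$H=\hat\omega\,\frac{\Gamma_{a_1}\Gamma_{a_2}}{\Gamma_{b_1}\Gamma_{b_2}}$$
satisfies $H(\nu+1)=-H(\nu-1)$ and extends to an antiperiodic entire function. By Stirling's formula it has polynomial growth, so it is a polynomial and must vanish. Thus $P_+(\partial_y)\psi=0$. Since $\psi$ decays at both ends, $\psi=0$ and $U=0$.

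### 2. The zero eigenvalue

If $\mathcal AU=0$, the second component gives $(f'/n_0+h)'=0$. After subtracting a multiple of $e_1$, we have $f'=-n_0h$ and
$$h''-2\alpha p_0h'+2(1+\alpha)n_0^2h=0.$$
One solution is $p_0$, and the Wronskian is a multiple of $\cosh^{2\alpha}y$. Every nonzero even solution therefore grows like $e^{2\alpha|y|}$, which $\mathcal X$ excludes. So $\ker\mathcal A=\operatorname{span}(e_1)$ and $\ker\mathcal A^2=\operatorname{span}(e_1,e_2)$.

By Eq. (9) with $\zeta\equiv1$, the bounded functional $U\mapsto\int_0^\infty(kh+jf)$ annihilates the range of $\mathcal A$. By Eq. (10), it vanishes on $e_1$ and equals $c_0>0$ on $e_2$. Hence $\ker\mathcal A^3=\ker\mathcal A^2$. The rest of the spectrum lies strictly to the left of the imaginary axis, and the decay estimates follow. ∎
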